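# Minimax Regret of Double Ridge Variable Selection in Multivariate Regression: The Price of Unknown Covariance and of Multicollinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Srivastava and Kubokawa proposed double ridge criteria for choosing both a subset of regressors and a ridge parameter when the number $p$ of responses is comparable to the sample size $n$. We study how closely any procedure can approach the prediction error of the best such choice. The errors are normal with an arbitrary unknown covariance matrix, the number $K\ge2$ of regressors is fixed, and $\nu=n-K-p\ge4$. Put $L=\log(2+p/\nu)$. Up to constants depending only on $K$, the minimax regret of selection rules is $\sqrt p+p/\sqrt\nu$, so no ridge modification of the covariance estimator improves on the worst-case order of the modified $C_p$ statistic. For data-dependent matrix multiples of the least squares estimator it is $1+p/\nu$. For unrestricted procedures it depends on the design. It is $1+p/(\nu L)$ if the regressors are orthogonal, and $1+p/(\nu+L)$ if some partial correlation $\varrho$ between regressors has $1-\varrho^2$ below a small multiple of $(\nu+L)^{-2}$. Explicit procedures attain all four orders.

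*Key words and phrases:* Large dimension, Mallows' $C_p$, minimax regret, multicollinearity, multivariate linear regression model, ridge regression, selection of variables.

## 1 Introduction

Let $Y$ be an $n\times p$ matrix of responses and $X=(x_1,\dots,x_K)$ a fixed $n\times K$ matrix of rank $K$. We work in the model

$$\text{Full Model:}\qquad Y=X\beta+E,\tag{1}$$

where the rows of $E$ are independent $\mathcal N_p(0,\Sigma)$ vectors, and $\beta$ and $\Sigma>0$ are unknown. A subset $\gamma\subset\{1,\dots,K\}$ and a ridge parameter $\tau\in[0,\infty]$ determine

$$\text{Candidate Estimator:}\qquad \widehat\beta_{\gamma,\tau}=(X_\gamma'X_\gamma+\tau I)^{-1}X_\gamma'Y.\tag{2}$$

The omitted coefficients are set to zero, and $\widehat\beta_{\gamma,\tau}=0$ if $\gamma$ is empty or $\tau=\infty$. The prediction error of an estimator $\widehat\beta$ is

$$PE(\widehat\beta)=E\,\mathrm{tr}\,[\Sigma^{-1}(\widehat\beta-\beta)'X'X(\widehat\beta-\beta)].\tag{3}$$

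Srivastava and Kubokawa (2010) built AIC and $C_p$ criteria on a ridge-type estimator of $\Sigma$, because the usual estimator is unstable for $p$ near $n$. To handle multicollinear regressors, they also proposed double ridge criteria, which choose $\gamma$ and $\tau$ together. Their simulations include an extreme case with $n-K-p=4$ and a nearly collinear design.

We ask how well any procedure can do in these situations. The measure is the maximal regret

$$\sup_{\beta,\Sigma}\Big\{PE(\widehat\beta)-\min_{\gamma,\tau}PE(\widehat\beta_{\gamma,\tau})\Big\}.\tag{4}$$

Throughout, we assume that

$$K\text{ is fixed},\qquad \nu\equiv n-K-p\ge4,\tag{5}$$

and we put $L=\log(2+p/\nu)$. The inequality in (5) is the moment condition of Srivastava and Kubokawa for the full model. Constants in $\lesssim$ and $\asymp$ depend only on $K$. For $K\ge2$, the smallest possible values of (4) are as follows.

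| Procedures | Design | Minimax regret |
|---|---|---|
| Selection of $(\gamma,\tau)$ by any criterion | any | $\sqrt p+p/\sqrt\nu$ |
| Data-dependent matrix times least squares | any | $1+p/\nu$ |
| Unrestricted | multicollinear, in the sense of (12) | $1+p/(\nu+L)$ |
| Unrestricted | orthogonal | $1+p/(\nu L)$ |

The last two lines are the main results. With an orthogonal design one can beat every estimator of James–Stein or Efron–Morris type by the factor $L$. With a multicollinear design this gain disappears as soon as $\nu\ge L$. The difference is caused by the unknown covariance matrix, since for known $\Sigma$ the minimax regret is bounded for all designs.

That boundedness follows from the results of Bellec and Yang (2020) on ordered smoothers, or from the oracle inequality of Matsuda (2022) for the estimator of Efron and Morris (1972). For unknown $\Sigma$, unbiased $C_p$ statistics were given by Fujikoshi and Satoh (1997) and Yanagihara and Satoh (2010). Yanagihara, Wakaki and Fujikoshi (2015) studied consistency of selection in large dimensions, and Imori (2023) studied asymptotic efficiency. These works do not determine (4). Shrinkage with unknown covariance goes back to James and Stein (1961); see Konno (1991) for mean matrices and Chételat and Wells (2012) for singular sample covariance matrices. The upper bound in the second line of the table is essentially contained in this classical theory, and we know of no better earlier bound. That selection is inferior to aggregation is also familiar; see Rigollet and Tsybakov (2012).

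Our lower bounds combine two known devices. One is the reduction by the triangular group, used for tests by Giri and Kiefer (1964) and for estimation of a mean by Perron and Giri (1990). The other is a constrained risk inequality in the manner of Brown and Low (1996). The upper bounds use integration by parts of Stein–Haff type.

Section 2 states the results and describes the procedures. Section 3 contains the proofs, and Section 4 some concluding remarks. Three technical lemmas are proved in the Appendix.

## 2 Minimax regret of the variable selection procedures

### 2.1 Selection rules

Let $F=(f_1,\dots,f_K)$ be the Gram–Schmidt basis of the columns of $X$, and put $m=n-K$,

$$Z=Y'F=(z_1,\dots,z_K),\qquad \Theta=\beta'X'F=(\theta_1,\dots,\theta_K),\qquad S=Y'(I-FF')Y.$$

Then the $z_i\sim\mathcal N_p(\theta_i,\Sigma)$ and $S\sim\mathcal W_p(\Sigma,m)$ are independent, and (3) equals $E\,\mathrm{tr}(\widehat\Theta-\Theta)'\Sigma^{-1}(\widehat\Theta-\Theta)$. The candidates (2) become $ZA$, where $A$ ranges over the compact set

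$$\mathcal A=\{F'X_\gamma(X_\gamma'X_\gamma+\tau I)^{-1}X_\gamma'F\}.$$

Each $A\in\mathcal A$ is symmetric with $0\le A\le I$.

A *selection rule* is an estimator $Z\widehat A$, where $\widehat A$ is any measurable function of $Y$ with values in $\mathcal A$. This covers all the criteria of Srivastava and Kubokawa (2010), with any estimator of $\Sigma$ and any penalty. Let $R_{\rm sel}$ be the infimum of (4) over selection rules.

**Theorem 2.1** *Assume (5) and $K\ge2$. For every design, $R_{\rm sel}\asymp\sqrt p+p/\sqrt\nu$. For $p\ge K$ this order is attained by minimizing over $\mathcal A$ the modified $C_p$ statistic*

$$(\nu-1)\,\mathrm{tr}\,[(I-A)Z'S^{-1}Z(I-A)]+2p\,\mathrm{tr}\,A.\tag{6}$$

Least squares in the full model has maximal regret $Kp$. Hence, for bounded $\nu$, no criterion has a smaller worst-case order than using all the variables.

### 2.2 Matrix multiples of least squares

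A *multiplier rule* is an estimator $Z\widehat A$ with an arbitrary data-dependent $K\times K$ matrix $\widehat A$. This class contains all weighted averages of the candidates, and the James–Stein and Efron–Morris estimators. Let $R_{\rm mul}$ be the infimum of (4) over this class.

**Theorem 2.2** *Assume (5). For every design, $R_{\rm mul}\asymp1+p/\nu$.*

### 2.3 Unrestricted procedures and multicollinearity

Let $R$ be the infimum of (4) over all estimators. To improve on Theorem 2.2 we let an estimator act on the response coordinates as well.

Write $S=TT'$ with $T$ lower triangular with positive diagonal, and let $t=T^{-1}Z$ have rows $t_1,\dots,t_p$. Put $V_q=\sum_{j\le q}t_j't_j$. Then $V_q=Z_{(q)}'S_{(q)}^{-1}Z_{(q)}$, where $(q)$ denotes restriction to the first $q$ responses.

Take weights $a_1,\dots,a_p\ge0$ with $\sum qa_q=p$ and $\sum a_q\le2$, and let $s=\max\{q:a_q>0\}$. Define

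$$\mu_j=\sum_{q\ge j}a_q,\qquad M=T\,\mathrm{diag}(\mu_j)\,T^{-1},\qquad \omega=m+p-1-2s,\qquad k_{qq'}=1+\frac{p-q\vee q'}{m-1-q\wedge q'},$$

$$U_1=\sum_qa_q(m-1-q)V_q,\qquad U_2=\sum_{q,q'}a_qa_{q'}(m+p-1-q-q')V_{q\wedge q'}.$$

With $\bar k=\sum a_qa_{q'}k_{qq'}$, our first estimator is

$$\widehat\Theta_a=Z-c_aMZU_2^{-1},\qquad c_a=\frac{(p-2K-2)_+}{1+4K/\omega}.\tag{7}$$

It is understood to be $Z$ if $c_a=0$. The choice $a_p=1$ gives a multiplier rule of Efron–Morris type.

When $\ell\equiv\lfloor\log_8(p/\nu)\rfloor\ge10$, we also use the *dyadic weights*

$$a_q=a\ \text{ on }\ \mathcal Q=\{p-\nu2^i:\ell\le i<2\ell\},\qquad a_q=0\ \text{ elsewhere},\tag{8}$$

where $a=p/\sum_{q\in\mathcal Q}q$.

**Theorem 2.3** *Assume (5). For all $\beta$ and $\Sigma$, with the minimum taken over all fixed $K\times K$ matrices $A$,*

$$PE(\widehat\Theta_a)\le\min_APE(ZA)+4K(K+1)+Kp\,(4K/\omega+\bar k-1).\tag{9}$$

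*Moreover, for every design,*

$$1+\frac p{\nu L}\ \lesssim\ R\ \lesssim\ 1+\frac p{\nu+L}.\tag{10}$$

Both ends of (10) occur. For an orthogonal design and $\ell\ge10$, we treat each column $z$ of $Z$ separately. Compute the scalars $V_q$ and $U_1$ from $(z,S)$ with the weights (8), put $\kappa=10/\ell$, and set

$$\widehat\theta=z-\rho_2z-(\rho_1-\rho_2)Mz,\qquad \rho_1=\frac p{U_1},\quad\zeta=\frac{U_1}{(\nu+1)V_p},\quad\rho_2=\rho_1\zeta^{(1+\kappa)/2}.\tag{11}$$

To measure multicollinearity, let $\alpha(X)$ be the minimum of $(1-\varrho_{ij\cdot\gamma}^2)^{1/2}$ over $i\ne j$ and over sets $\gamma$ containing neither. Here $\varrho_{ij\cdot\gamma}$ is the cosine of the angle between the residuals of $x_i$ and $x_j$ on $X_\gamma$.

**Theorem 2.4** *Assume (5).*

(i) *If $X'X$ is diagonal, then $R\asymp1+p/(\nu L)$. This order is attained by (11) if $\ell\ge10$, and by (7) with $a_p=1$ otherwise.*

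(ii) *For each $K\ge2$ there is $c_K>0$ such that, if*

$$\alpha(X)\le c_K/(\nu+L),\tag{12}$$

*then $R\asymp1+p/(\nu+L)$.*

The determinant of the uncentered correlation matrix of $X$ equals $\prod_{i<j}(1-\varrho^2_{ij\cdot1\dots i-1})$, which is at least $\alpha(X)^{K(K-1)}$. Thus every sufficiently close linear dependence among the normalized regressors implies (12).

## 3 Proofs of the main results

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The constants $c,C>0$ depend only on $K$. After an orthogonal transformation, the rows of $Y$ are $z_1',\dots,z_K'$, followed by $m$ rows with mean zero.

We use two standard facts about $S\sim\mathcal W_p(I,m)$. First, $E[S^{-1}]=I/(m-p-1)$. Second, for fixed $Z$ of rank $K$,

$$(Z'S^{-1}Z)^{-1}\sim\mathcal W_K((Z'Z)^{-1},\,m-p+K);\tag{13}$$

see Muirhead (1982, Theorem 3.2.11).

### 3.1 An inequality for a single unknown mean

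Let $P_{\theta,\Sigma}$ be the law of an $n\times p$ matrix with independent normal rows, covariance $\Sigma$ and mean $e\theta'$, where $e$ is a coordinate vector. We call this the *one-row model*. The loss is $(f-\theta)'\Sigma^{-1}(f-\theta)$.

Write $p=q+b$, where $b\ge1$ and either $q=0$ or $q\ge p/2$. Let $G$ be the group of matrices

$$g=\begin{pmatrix}g_1&0\\g_2&I_b\end{pmatrix},$$

where $g_1$ is lower triangular with positive diagonal. Let $\pi$ be a distribution on vectors $\eta$ with $|\eta|^2=\delta$ whose first $q$ coordinates vanish. Note that $g\eta=\eta$ for every $g\in G$.

Take independent $\eta,\tilde\eta\sim\pi$ and $h\sim\mathrm{Beta}((n-q)/2,q/2)$, with $h=1$ if $q=0$. Define

$$I_0=E[\exp(h\eta'\tilde\eta)],\qquad I_1=E[\eta'\tilde\eta\exp(h\eta'\tilde\eta)].$$

**Lemma 3.1** (i) *Suppose that, for all $g\in G$, an estimator $f$ has risk at most $r_0$ at $(0,gg')$ and $\pi$-average risk at most $r_1$ at $(\eta,gg')$. Then*

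$$\delta-r_1\le2\{r_0(\lambda\delta^2I_0+I_1)\}^{1/2},\tag{14}$$

*where $\lambda=2L/p$, or $\lambda=0$ if $q=0$.*

(ii) *If also $f(Y)\in Y'\mathcal V$ for a fixed $K$-dimensional subspace $\mathcal V$, and $q\ge4K+4$, then (14) holds with $\lambda=4K/p$.*

(iii) *Suppose that, for all $g\in G$, a test has type I error at most $\alpha_0$ at $(0,gg')$ and $\pi$-average type II error at most $\alpha_1$ at $(\eta,gg')$. Then $1-\alpha_1\le(\alpha_0I_0)^{1/2}$.*

**Proof.** Split $Y=(Y_1,Y_2)$ into $q$ and $b$ columns. Let $Y_1=QT_1'$ be the QR decomposition, and put $T_2=Y_2'Q$ and $Y_*=(I-QQ')Y_2$. Then

$$Y=Y_0\,g(Y)',\qquad Y_0=(Q,Y_*),\qquad g(Y)=\begin{pmatrix}T_1&0\\T_2&I_b\end{pmatrix}.\tag{15}$$

In each part, the functions satisfying the hypotheses form a convex $G$-invariant set. It is bounded in $L^2(P_{0,I})$, and closed under almost everywhere convergence by Fatou's lemma. By Lemma A.1 we may therefore assume that the test depends only on $Y_0$, and that

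$$f=g(Y)v=(T_1v_1,\ T_2v_1+v_2),$$

where $v=(v_1,v_2)$ depends only on $Y_0$.

Take $\Sigma=I$ and identify $\eta$ with its last $b$ coordinates. Put $u=Q'e$ and $h=1-|u|^2$, which has the beta law above. The matrices $T_1$, $T_2-\eta u'$ and $Y_0$ are independent. The first has Bartlett's distribution with $n$ degrees of freedom, and the second is standard normal. The likelihood ratio of $Y_0$ relative to $\theta=0$ is

$$\Lambda_\eta=\exp(\eta'Y_*'e-h\delta/2),\qquad\text{and}\qquad E_0[\Lambda_\eta\Lambda_{\tilde\eta}\mid Q]=\exp(h\eta'\tilde\eta).$$

Thus $\Lambda=\int\Lambda_\eta\,d\pi$ and $\psi=\int\eta\Lambda_\eta\,d\pi$ satisfy $E_0\Lambda^2=I_0$ and $E_0|\psi|^2=I_1$. Part (iii) follows from the Cauchy–Schwarz inequality.

Let $D=E_0[T_1'T_1+T_2'T_2]=\mathrm{diag}(d_j)$, where $d_j=n+p+1-2j$. Then

$$r_0\ge E_0[v_1'Dv_1+|v_2|^2],\qquad \frac{\delta-r_1}2\le\int E_\eta[\eta'f]\,d\pi=E_0[\delta\Lambda u'v_1+\psi'v_2].$$

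Suppose that $(u'v_1)^2\le\lambda_Q\,v_1'Dv_1$ for a function $\lambda_Q$ of $Q$ with $E[\lambda_Q\mid h]\le\lambda$. Since $E_0[\Lambda^2\mid Q]$ depends only on $h$, the Cauchy–Schwarz inequality then gives (14).

For (i), take $\lambda_Q=u'D^{-1}u$. The direction of $u$ is uniform and independent of $h$. Hence, by convexity of $1/x$,

$$E[\lambda_Q\mid h]\le\frac1q\sum_{j\le p}\frac1{d_j}\le\frac1p\log\frac{n+p}{n-p}\le\frac{2L}p.$$

For (ii), $v_1$ lies in $Q'\mathcal V$, and we let $\lambda_Q$ be the maximum of $|w|^2/w'Dw$ on this subspace. The subspace is uniformly distributed and independent of $h$, because $Q$ may be rotated on the right. Represent it as the range of a standard normal $q\times K$ matrix $N$, and let $N_1$ consist of the first $q_0=\lfloor q/2\rfloor$ rows. Since $d_j\ge p$ for $j\le q_0$,

$$E[\lambda_Q\mid h]\le\frac1pE\,\mathrm{tr}[(N_1'N_1)^{-1}N'N]=\frac Kp\Big(1+\frac{q-q_0}{q_0-K-1}\Big)\le\frac{4K}p.\qquad\blacksquare$$

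### 3.2 Proofs of the lower bounds in Theorems 2.2–2.4

Let $\widehat\Theta$ have maximal regret $r<\infty$.

*Arbitrary designs.* Take $\theta_2=\dots=\theta_K=0$, so that the data follow the one-row model. The candidates with $\gamma=\{1\}$ multiply $z_1$ by an arbitrary number in $[0,1]$. The best of them has risk $p\delta/(p+\delta)$, where $\delta=\theta_1'\Sigma^{-1}\theta_1$.

Lemma 3.1 therefore applies to $\widehat\theta_1$ with $r_0=r$ and $r_1=r+p\delta/(p+\delta)$. It gives

$$\frac{\delta^2}{p+\delta}\le r+2\{r(\lambda\delta^2I_0+I_1)\}^{1/2}.\tag{16}$$

Let $\pi$ give independent signs $\pm(\delta/b)^{1/2}$ to the last $b$ coordinates. With $q=0$ and $\delta=\sqrt p$, Lemma A.2(a) yields $1/2\le r+2e^{1/4}\sqrt r$. Hence

$$r\ge c\qquad\text{for all }n,\ p\text{ and }X.\tag{17}$$

This suffices whenever $p/\nu$ is bounded. We may thus assume $n-p\le p/2$ and $p\ge8K+8$.

Take $b=n-p$ and $\delta=n/(8\sqrt b)$, so that $\delta\le p$. By Lemma A.2(b), inequality (16) becomes

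$$\frac{\delta^2}{2p}\le r+C\delta\Big\{\frac{r(1+p\lambda)}p\Big\}^{1/2}.$$

Consequently

$$r\gtrsim\frac{\delta^2}{p(1+p\lambda)}\gtrsim\frac p{\nu(1+p\lambda)}.$$

Lemma 3.1(i) now gives the lower bound in (10), and so in Theorem 2.4(i). For a multiplier rule, $\widehat\theta_1$ is a linear combination of $z_1,\dots,z_K$. Lemma 3.1(ii) then gives the lower bound in Theorem 2.2.

*Multicollinear designs.* By (17) we may assume $p\ge2$. Relabel the regressors so that $\alpha(X)$ is attained by the pair $(k,k+1)$ and the set $\{1,\dots,k-1\}$. After a possible change of sign of $f_{k+1}$,

$$\mathrm{span}(x_1,\dots,x_{k-1},x_{k+1})=\mathrm{span}(f_1,\dots,f_{k-1},f_k+\alpha f_{k+1}),$$

where $0<\alpha\le2\alpha(X)$ provided that $c_K$ is small.

Take $b=1$, and let $\pi$ be the point mass at

$$\eta=(0,\dots,0,\sqrt\delta)',\qquad\delta=\frac p{4(n-p+1+L)}.$$

For $\Sigma=gg'$, draw $\xi_1,\dots,\xi_k$ independently from $\mathcal N_p(0,\Sigma/\alpha)$, and set

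$$\theta_i=\xi_i\ \ (i<k),\qquad\theta_k=\eta/\alpha+\xi_k,\qquad\theta_{k+1}=0\ \text{ or }\ \eta.$$

The remaining columns of $\Theta$ are zero.

If $\theta_{k+1}=0$, least squares on $\{1,\dots,k\}$ has risk $kp$. If $\theta_{k+1}=\eta$, then $\theta_{k+1}-\alpha\theta_k=-\alpha\xi_k$. In that case least squares on $\{1,\dots,k-1,k+1\}$ has average risk at most $kp+\alpha p$.

Even with $\Sigma$ and $\theta_{k+1}$ known, the Bayes risk for the first $k$ columns is $kp/(1+\alpha)\ge kp-k\alpha p$. So in both cases the average risk of $\widehat\theta_{k+1}$ is at most $r'=r+K\alpha p$.

Subtract the fixed vector $\eta/\alpha$ from $z_k$, and divide the first $k$ rows of the data by $(1+1/\alpha)^{1/2}$. Marginally, the result follows the one-row model with mean $\theta_{k+1}$. Lemma 3.1(i) applies with $r_0=r_1=r'$.

We have $\lambda\delta\le1/2$, so Lemma A.2(c) gives $\lambda\delta^2I_0+I_1\le5\delta/2$. Thus $\delta-r'\le(10r'\delta)^{1/2}$, which forces $r'\ge\delta/12$. For small $c_K$, condition (12) implies $K\alpha p\le\delta/24$. Hence

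$$r\ge\delta/24\gtrsim p/(\nu+L).$$

Together with (17), this is the lower bound in Theorem 2.4(ii). ■

### 3.3 Proof of Theorem 2.1

*Lower bound.* Let $Z\widehat A$ have maximal regret $r<\infty$. By (17) we may assume $p\ge K$.

Put $A_0=\mathrm{diag}(1,\dots,1,0)$. Let $\bar A$ be whichever of $A_0$ and $I$ is nearer to $\widehat A$, and put $\phi=1\{\bar A=I\}$. These two matrices are the only members of $\mathcal A$ whose first $K-1$ rows agree with those of $I$. Indeed, such a member has the eigenvalue one. It therefore has $\tau=0$, and is a projection whose range contains the first $K-1$ coordinate vectors.

For $\Sigma=gg'$, multiply $Z$ and $\Theta$ by $g^{-1}$. Keeping the same letters, write $Z=\Theta+\varepsilon$ with $\varepsilon$ standard normal. Use the prior $\Theta=(BN,\theta_K)$, where $B$ is a large number and $N$ is a standard normal $p\times(K-1)$ matrix. The vector $\theta_K$ is independent of $N$, and in the cases below it satisfies $E|\theta_K|^2\le2p$ and $E|\theta_K|^4\le Cp^2$.

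We claim that, for some $B$ not depending on $g$ or on the law of $\theta_K$,

$$E[\phi|\varepsilon_K|^2+(1-\phi)|\theta_K|^2]\le E\min(p,|\theta_K|^2)+r+C.\tag{18}$$

Let $\Omega$ consist of the first $K-1$ rows of $\widehat A-I$. Then

$$B|N\Omega|\le|Z\widehat A-\Theta|+|\varepsilon|+|\theta_K|,\qquad E|Z\widehat A-\Theta|^2\le Kp+r.$$

So $\Omega\to0$ in probability as $B\to\infty$, uniformly in $g$ and in the law of $\theta_K$. Compactness of $\mathcal A$ gives $\widehat A-\bar A\to0$ in the same sense.

Let $\Pi$ project onto the orthogonal complement of the range of $N$. Since $|\Pi Z|\le|\varepsilon|+|\theta_K|$, a large enough $B$ gives

$$E|Z\widehat A-\Theta|^2\ge E|\Pi(Z\bar A-\Theta)|^2-1.$$

The range of $N$ is uniformly distributed and independent of $(\varepsilon,\theta_K)$. Therefore

$$E|(I-\Pi)(Z\bar A-\Theta)|^2\le E|(I-\Pi)\varepsilon|^2+E|(I-\Pi)\theta_K|^2\le C.$$

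Finally, $E|Z\bar A-\Theta|^2$ equals $(K-1)p$ plus the left side of (18). The better of $A_0$ and $I$ has risk $(K-1)p+\min(p,|\theta_K|^2)$. This proves (18).

First take $\theta_K\sim\mathcal N_p(0,I)$. Interchanging $\theta_K$ and $\varepsilon_K$ preserves both the data and the joint law, so the left side of (18) equals $p$. Hence $r\ge E(p-\chi_p^2)_+-C$. With (17), this gives $r\gtrsim\sqrt p$, which suffices if $n-p>p/2$.

Otherwise take $b=n-p$, $\delta=n/(8\sqrt b)$ and the sign prior $\pi$ of Section 3.2. Let $\xi\sim\mathcal N_p(0,\sigma^2I)$ with $\sigma^2=1-\delta/(2p)$. Compare the hypotheses $\theta_K=\xi$ and $\theta_K=\xi+\eta$, where $\eta\sim\pi$.

The means of $|\theta_K|^2$ are $p-\delta/2$ and $p+\delta/2$, respectively. The variances of $|\theta_K|^2$ and $|\varepsilon_K|^2$ are at most $6p$. By (18), both error probabilities of the test $\phi$ are at most $2(r+C\sqrt p)/\delta$, for every $g\in G$.

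After the first $K$ rows are rescaled, the marginal law of the data is the one-row model with mean $0$ or $\eta/(1+\sigma^2)^{1/2}$. Lemmas 3.1(iii) and A.2(b) show that a common bound on the two errors is at least $1/25$. Thus $\delta\lesssim r+\sqrt p\lesssim r$, and $r\gtrsim p/\sqrt\nu$.

*Upper bound.* If $p<K$, least squares suffices. Otherwise, by invariance take $\Sigma=I$. Put $J=Z'Z$ and $\widehat J=(\nu-1)Z'S^{-1}Z$, and write $H=I-A$. Minimizing (6) amounts to minimizing

$$\mathcal M(H)=\mathrm{tr}\,H\widehat JH-2p\,\mathrm{tr}\,H.$$

For fixed $H$ we have $E\mathcal M(H)=PE(ZA)-Kp$. At the minimizer $\widehat H$,

$$|Z\widehat A-\Theta|^2=\mathcal M(\widehat H)+|\varepsilon|^2+\mathrm{tr}\,\widehat H(J-\widehat J)\widehat H-2\,\mathrm{tr}(\varepsilon'Z-pI)\widehat H.$$

It is enough to bound the expectations of the last two terms.

Comparison with $H=0$ gives $\mathrm{tr}\,\widehat H\widehat J\widehat H\le2Kp$. By (13), $J\le\Gamma\widehat J$, where $\Gamma=\|W\|/(\nu-1)$ and $W\sim\mathcal W_K(I,\nu+K)$. The first term is thus at most $2Kp|\Gamma-1|$, whose mean is $O(p/\sqrt\nu)$.

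Let $P_\Theta$ project onto the range of $\Theta$. The second term is at most

$$2K\|\varepsilon'\varepsilon-pI\|+2|P_\Theta\varepsilon|\,|\Theta\widehat H|.$$

Here $E|P_\Theta\varepsilon|^2\le K^2$ and $|\Theta\widehat H|\le(2Kp\Gamma)^{1/2}+|\varepsilon|$. Its mean is therefore $O(\sqrt p)$. ■

**Remark.** All the lower bounds persist under the restriction $\mathrm{tr}\,\Sigma\le p$, which implies the trace condition (13) of Srivastava and Kubokawa (2010). If $\widehat\Theta$ has regret at most $r$ under this restriction, then $\widehat\Theta(\epsilon Y)/\epsilon$ belongs to the same class and has regret at most $r$ for $\mathrm{tr}\,\Sigma\le p/\epsilon^2$. The reductions above then supply functions satisfying the hypotheses of Lemma 3.1 for all $g$ with $|g|^2\le p/\epsilon^2$. As $\epsilon\downarrow0$, these functions form decreasing weakly compact sets, which have a common element.

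### 3.4 Proofs of the upper bounds in Theorems 2.2 and 2.3

The estimators (7) and (11) are equivariant under lower triangular transformations. We therefore take $\Sigma=I$ and put $\Delta=\Theta'\Theta$. Completing the square gives

$$\min_APE(ZA)=Kp-p^2\,\mathrm{tr}(pI+\Delta)^{-1}.\tag{19}$$

Inequality (9) is immediate if $c_a=0$, so assume $c_a>0$. Then $s\ge p/2>K$, and $U_2$ is almost surely invertible.

We have $U_2=\sum_jw_jt_j't_j$, where

$$w_j=\sum_{q,q'\ge j}a_qa_{q'}(m+p-1-q-q')=(m+p-1-2j)\mu_j^2-2\mu_j\sum_{i>j}\mu_i.$$

The first expression shows that $w_j\ge\omega\mu_j^2$.

Fix $\epsilon>0$, and put $U=U_2+\epsilon I$, $P=tU^{-1}t'$ and $N=tU^{-2}t'$. Then

$$\sum_jw_jP_{jj}\le K,\qquad\sum_jw_jN_{jj}\le\mathrm{tr}\,U^{-1}.$$

We apply Lemma A.3 to $c_a\Phi$, where $\Phi=\mathrm{diag}(\mu_j)\,tU^{-1}$. Since $\sum\mu_j=p$ and $\mu_j\le2$,

$$\mathrm{div}\,\Phi=\sum_j\mu_j\{\mathrm{tr}\,U^{-1}-w_j(N_{jj}+P_{jj}\mathrm{tr}\,U^{-1})\}\ge(p-2K-2)\,\mathrm{tr}\,U^{-1}.$$

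Next, $(\Phi\Phi')_{ij}=\mu_i\mu_jN_{ij}$ and $D_{ij}U=w_i(t_i't_j+t_j't_i)$. Separating the terms in which $U$ is differentiated gives

$$\mathcal S(\Phi\Phi')=\sum_jw_jN_{jj}+\sum_{i\ge j}(2-\delta_{ij})\mu_i\mu_jw_i(2P_{ij}N_{ij}+P_{ii}N_{jj}+N_{ii}P_{jj}).$$

For $i\ge j$ we have $\mu_i\mu_j\le w_j/\omega$. Positive semidefiniteness of $P$ and $N$ gives $2|P_{ij}N_{ij}|\le P_{ii}N_{jj}+N_{ii}P_{jj}$. Hence

$$\mathcal S(\Phi\Phi')\le(1+4K/\omega)\,\mathrm{tr}\,U^{-1}.$$

Also $E[V_q]\le(pI+\Delta)/(m-1-q)$, so $E[U_2]\le\bar k(pI+\Delta)$. Jensen's inequality for $\mathrm{tr}\,U^{-1}$, followed by Fatou's lemma as $\epsilon\downarrow0$, yields

$$PE(\widehat\Theta_a)\le Kp-\frac{(p-2K-2)^2}{(1+4K/\omega)\bar k}\,\mathrm{tr}(pI+\Delta)^{-1}.$$

Since $\bar k\ge1$ and $\mathrm{tr}(pI+\Delta)^{-1}\le K/p$, comparison with (19) proves (9).

For $a_p=1$ we have $\bar k=1$ and $\omega=\nu-1$. The regret is then $O(1+p/\nu)$, which completes Theorem 2.2.

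For the weights (8), write $q=p-\nu2^i$ and $q'=p-\nu2^{i'}$. Since $\nu8^\ell\le p$,

$$1\le a\ell\le1+2^{-\ell},\qquad k_{qq'}\le1+2^{-|i-i'|},\qquad\omega\ge\nu2^\ell.\tag{20}$$

Thus $\bar k\le(a\ell)^2(1+3/\ell)$. As $\ell\asymp L$, the regret is $O(1+p/L)$. The better of the two choices gives the upper bound in (10); if $\ell<10$, the first choice already has bounded regret. This completes Theorems 2.3 and 2.4(ii). ■

### 3.5 Proof of the upper bound in Theorem 2.4(i)

Only the case $\ell\ge10$ remains. When $X'X$ is diagonal, so is every member of $\mathcal A$. It therefore suffices to prove, for one column with $\Sigma=I$ and $\delta=|\theta|^2$, that

$$E|\widehat\theta-\theta|^2\le p-\frac{p^2}{p+\delta}+C\Big(1+\frac p{\nu\ell}\Big).\tag{21}$$

*Step 1: the risk identity.* Now $t$ is a vector. Put $y_j=t_j^2$ and $\rho_0=\rho_1-\rho_2$. Let $t^{(q)}$ be $t$ with the coordinates beyond $q$ replaced by zero. Then $\widehat\theta=z-T\Phi$, where

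$$\Phi=\rho_2t^{(p)}+\rho_0\sum_qa_qt^{(q)}.$$

To apply Lemma A.3, first add $\epsilon$ to $U_1$ and $V_p$ in the definitions of $\rho_1$ and $\rho_2$. The terms on the right side of the identity are bounded by a multiple of $1+1/U_1$, which is integrable by Step 3. Letting $\epsilon\downarrow0$ gives the identity for $\Phi$ as an upper bound on the risk.

For a function $\psi(y)$ and $q\le q'$, direct differentiation gives

$$\mathcal S\Big(\frac\psi2\{t^{(q)}t^{(q')\prime}+t^{(q')}t^{(q)\prime}\}\Big)=(m+p-1-q-q')V_q\psi-2\sum_ic_iy_i\frac{\partial\psi}{\partial y_i}.\tag{22}$$

Here $c_i=V_i+V_{i-1}$ for $i\le q$, $c_i=V_q$ for $q<i\le q'$, and $c_i=0$ for $i>q'$. In particular, $0\le c_i\le2V_q$.

Both $\rho_1$ and $\rho_2$ are products of nonpositive powers of $U_1$ and $V_p$, of total degree $-1$. Hence $\sum_i|y_i\,\partial\rho_j/\partial y_i|=\rho_j$ for $j=1,2$, and

$$\mathrm{div}\,\Phi\ge p\rho_1-C(\rho_1+\rho_2).$$

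Expand $\Phi\Phi'$ and apply (22) to each term. The parts without derivatives sum to

$$(\nu-1)\rho_2^2V_p+2\rho_2\rho_0U_1+\rho_0^2U_2=(\nu-1)\rho_2^2V_p+(\rho_1^2-\rho_2^2)U_1+\rho_0^2(U_2-U_1).$$

The term $q=q'=p$ has $\psi=\rho_2^2$. Since $\sum_iy_i(V_i+V_{i-1})=V_p^2$, differentiating it through $V_p$ contributes $2(1+\kappa)\rho_2^2V_p$.

Every other derivative term has either $q\le s$ or a derivative through $U_1$, and $U_1$ involves only the indices $i\le s$. These terms total at most $C(\rho_1^2+\rho_2^2)V_s$. Moreover, $V_s\le\ell U_1/(\nu2^\ell)$.

Substitute $\rho_1U_1=p$, $(\nu+1)V_p=U_1/\zeta$ and $\rho_2^2=\rho_1^2\zeta^{1+\kappa}$. We obtain

$$\begin{aligned}E|\widehat\theta-\theta|^2\le p+E\Big[&-p\rho_1\zeta-p\rho_1(\zeta^\kappa-1)(\zeta-1)+\rho_0^2(U_2-U_1)\\&+C\rho_1(1+\zeta^2)\Big(1+\frac{p\kappa}\nu+\frac{p\ell}{\nu2^\ell}\Big)\Big].\end{aligned}\tag{23}$$

*Step 2: the leading terms.* By (13), $|z|^2/V_p$ is $\chi^2_{\nu+1}$ and independent of $z$. Therefore

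$$E[p\rho_1\zeta]=p^2E[|z|^{-2}]\ge p^2/(p+\delta).\tag{24}$$

For $0<\kappa\le1$ and $\zeta>0$,

$$(\zeta^\kappa-1)(\zeta-1)\ge\kappa(1-\zeta^{(1+\kappa)/2})^2.$$

For $\zeta\le1$, this follows from $1-\zeta^\kappa\ge\kappa(1-\zeta)$ and $\zeta^{(1+\kappa)/2}\ge\zeta$. Replacing $\zeta$ by $1/\zeta$ gives the other case. Hence the second and third terms in the brackets of (23) sum to at most

$$\rho_0^2\{U_2-(1+\kappa)U_1\}.\tag{25}$$

*Step 3: the remainder.* For $q\in\mathcal Q$, put $W_q=(m-1-q)V_q$ and $\chi_q=|z_{(q)}|^2/W_q$. By (13), $\chi_q$ has the law of $\chi^2_{m-q+1}/(m-q-1)$ and is independent of $z$. We have

$$U_1=a\sum_qW_q,\qquad U_2=a^2\sum_{q,q'}k_{qq'}W_{q\wedge q'}.$$

By (20), $U_2\le a^2\sum W_{q\wedge q'}+3aU_1\le3U_1$ always.

Let $\mathcal E$ be the event that $|\chi_q-1|\le1/\ell$ for all $q\in\mathcal Q$. Since $|z_{(q)}|$ increases with $q$, on $\mathcal E$ we have

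$$W_{q\wedge q'}\le(1+4/\ell)(W_q+W_{q'})/2.$$

On this event, therefore, $U_2\le a\ell(1+7/\ell)U_1\le(1+\kappa)U_1$. It follows that (25) is at most $Cp\rho_1(1+\zeta^2)1_{\mathcal E^c}$. Markov's inequality gives

$$P(\mathcal E^c)\le\ell^4\sum_qE(\chi_q-1)^4\le C\ell^4/(\nu2^\ell)^2.$$

The inequality of arithmetic and harmonic means, together with $|z_{(q)}|\le|z|$, gives

$$\rho_1\le\frac1\ell\sum_{q\in\mathcal Q}\frac{p\chi_q}{|z_{(q)}|^2},\qquad\zeta\le\frac{|z|^2}{(\nu+1)V_p}\cdot\frac2\ell\sum_{q\in\mathcal Q}\frac1{\chi_q}.$$

Here $|z_{(q)}|^2$ is stochastically larger than $\chi^2_q$, with $q\ge p/2$. Also $q$ and $m-q$ both exceed $1000$. Thus $E\rho_1^4$ and $E\zeta^8$ are bounded by absolute constants, and so is $E[\rho_1^2(1+\zeta^2)^2]$.

By the Cauchy–Schwarz inequality, the mean of (25) is at most $Cp\ell^2/(\nu2^\ell)\le Cp/(\nu\ell)$. The last term of (23) has mean at most $C\{1+p/(\nu\ell)\}$. With (24), this proves (21). ■

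## 4 Concluding remarks

Suppose that $p/n\to c\in(0,1)$, as in Srivastava and Kubokawa (2010), and that $K\ge2$. The best selection rule then has regret of order $\{p/(1-c)\}^{1/2}$. Unrestricted procedures have bounded regret. Its order is $1/(1-c)$ under (12), and $1/[(1-c)\log\{2/(1-c)\}]$ for orthogonal designs.

In the extreme case of bounded $\nu$, selection rules and multiplier rules both have regret of order $p$. The optimum is then $p/\log p$ for every design. For $\log p\le\nu\le p^{1-\epsilon}$ with fixed $\epsilon>0$, multicollinearity raises the minimax regret by a factor of order $\log p$.

These are worst-case statements about prediction, and the lower bounds use ill-conditioned covariance matrices. They do not conflict with good performance of ridge-type criteria at a particular $\Sigma$. We have not optimized the constants, and the weights (8) are intended to establish orders rather than for use in small samples. For designs that are neither orthogonal nor covered by (12), we have proved only the bounds (10) on $R$. The exact order for such designs, and the case of growing $K$, remain open.

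## A Appendix

The first lemma is a version of the Hunt–Stein theorem; see Bondar and Milnes (1981). We use the notation of (15).

**Lemma A.1** *Let $\sigma(g)=g$ for estimators and $\sigma(g)=1$ for tests, and put $f_g(Y)=\sigma(g)^{-1}f(Yg')$. Let $\mathcal C$ be a nonempty convex set of functions that is bounded in $L^2(P_{0,I})$, closed under almost everywhere convergence, and invariant under $f\mapsto f_g$ for $g\in G$. Then $\mathcal C$ contains a function of the form $\sigma(g(Y))v(Y_0)$.*

**Proof.** The set $\mathcal C$ is norm closed, convex and bounded, hence weakly compact. If $\varphi$ is bounded with compact support, a change of variables gives $E_0[\varphi'f_g]=E_0[\tilde\varphi'f]$ for another such function $\tilde\varphi$. These functions are dense, so $f\mapsto f_g$ is weakly continuous on $\mathcal C$.

By the Markov–Kakutani theorem, commuting continuous affine self-maps of a nonempty compact convex set have a common fixed point. The group $G$ is solvable. Applying the theorem successively along its derived series gives $f\in\mathcal C$ such that, for each $g$, $f_g=f$ almost everywhere.

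Under $P_{0,I}$, $g(Y)$ is independent of $Y_0$, and its law is equivalent to Haar measure on $G$. Replacing $Y$ by $Yg'$ fixes $Y_0$ and multiplies $g(Y)$ on the left by $g$. By Fubini's theorem, $\sigma(g(Y))^{-1}f(Y)$ is almost everywhere a function of $Y_0$. ■

**Lemma A.2** *The quantities $I_0$ and $I_1$ of Section 3.1 satisfy the following bounds.*

(a) *For the sign prior with $q=0$ and $\delta=\sqrt p$, $I_1\le e^{1/2}$.*

(b) *For the sign prior with $b=n-p\le p/2$ and $\delta\le n/(8\sqrt b)$, $I_0\le20$ and $I_1\le20\delta^2/n$.*

(c) *For a point mass with $b=1$ and $\delta\le n/\{4(n-p+1)\}$, $I_0\le e^{1/2}$ and $I_1=\delta I_0$.*

**Proof.** For the sign prior, independence of the coordinates and $\tanh x\le x$ give

$$I_0=E\cosh^b(h\delta/b),\qquad I_1\le\delta^2E[(h/b)\cosh^b(h\delta/b)].$$

Part (a) follows from $\cosh x\le e^{x^2/2}$.

The product of $h$ and an independent $\chi_n^2$ variable is $\chi^2_{n-q}$. By Jensen's inequality, $E\varphi(nh)\le E\varphi(\chi^2_{n-q})$ for convex $\varphi$.

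For (b), it therefore suffices to show that

$$E\big[(1+W/b)\cosh^b\{W/(8b^{3/2})\}\big]\le20,\qquad W\sim\chi^2_{2b}.$$

Put $y=(W-2b)_+/\sqrt b$. The first factor is at most $8e^{y/8}$. The second is at most $e^{1/32+y/8}$, because $\log\cosh$ is 1-Lipschitz and bounded by $x^2/2$. Finally,

$$Ee^{y/4}\le1+\{1-1/(2\sqrt b)\}^{-b}e^{-\sqrt b/2}\le1+e^{1/4},$$

and $8e^{1/32}(1+e^{1/4})<20$.

For (c), $I_0\le(1-2\delta/n)^{-(n-p+1)/2}\le e^{1/2}$, and $I_1=\delta I_0$ by definition. ■

**Lemma A.3** *Let $\Sigma=I$, and let $T$ and $t$ be as in Section 2.3. Put $D_{ij}=\sum_lt_{jl}\,\partial/\partial t_{il}$. For a symmetric matrix function $B(t)$, define*

$$\mathcal S(B)=\sum_j(m+p+1-2j)B_{jj}-\sum_{i\ge j}(2-\delta_{ij})D_{ij}B_{ij}.$$

*Suppose that $\Phi(t)$ is continuously differentiable, and that $\Phi$, its gradient and the functions $D_{ij}(\Phi\Phi')_{ij}$, $i\ge j$, are bounded. Then*

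$$E|Z-T\Phi-\Theta|^2=Kp+E[-2\,\mathrm{div}\,\Phi+\mathcal S(\Phi\Phi')].$$

**Proof.** Given $T$, the divergence of $T\Phi(T^{-1}Z)$ in $Z$ equals $\mathrm{div}\,\Phi$. Normal integration by parts thus gives the cross term.

The density of $T$ is proportional to $e^{-|T|^2/2}\prod_jT_{jj}^{m-j}$. For $i\ge j$, let $E_{ij}$ be the matrix unit, and substitute $T\mapsto T\exp(xE_{ij})$. The Jacobian is $\exp\{x(p-j+1)\delta_{ij}\}$, and $t$ becomes $\exp(-xE_{ij})t$. Differentiating at $x=0$ gives

$$E[(T'T)_{ij}\psi(t)]=E[\delta_{ij}(m+p+1-2j)\psi-D_{ij}\psi]$$

whenever $\psi$ and $D_{ij}\psi$ are bounded. Apply this with $\psi=(\Phi\Phi')_{ij}$ to each term of

$$|T\Phi|^2=\sum_{i\ge j}(2-\delta_{ij})(T'T)_{ij}(\Phi\Phi')_{ij}.\qquad\blacksquare$$

## References

[1] Bellec, P.C. and Yang, D. (2020). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *Proc. 37th International Conference on Machine Learning*, PMLR **119**.

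[2] Bondar, J.V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrsch. Verw. Gebiete*, **57**, 103–128.

[3] Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, **24**, 2524–2535.

[4] Chételat, D. and Wells, M.T. (2012). Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$. *Ann. Statist.*, **40**, 3137–3160.

[5] Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika*, **59**, 335–347.

[6] Fujikoshi, Y. and Satoh, K. (1997). Modified AIC and $C_p$ in multivariate linear regression. *Biometrika*, **84**, 707–716.

[7] Giri, N. and Kiefer, J. (1964). Local and asymptotic minimax properties of multivariate tests. *Ann. Math. Statist.*, **35**, 21–35.

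[8] Imori, S. (2023). Asymptotic optimality of $C_p$-type criteria in high-dimensional multivariate linear regression models. *Statist. Sinica*, **33**.

[9] James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, **1**, 361–379.

[10] Konno, Y. (1991). On estimation of a matrix of normal means with unknown covariance matrix. *J. Multivariate Anal.*, **36**, 44–55.

[11] Matsuda, T. (2022). Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840.

[12] Muirhead, R.J. (1982). *Aspects of Multivariate Statistical Theory.* Wiley, New York.

[13] Perron, F. and Giri, N. (1990). On the best equivariant estimator of mean of a multivariate normal population. *J. Multivariate Anal.*, **32**, 1–16.

[14] Rigollet, P. and Tsybakov, A.B. (2012). Sparse estimation by exponential weighting. *Statist. Sci.*, **27**, 558–575.

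[15] Srivastava, M.S. and Kubokawa, T. (2010). Selection of variables in multivariate regression models for large dimensions. Discussion Paper CIRJE-F-709, University of Tokyo.

[16] Yanagihara, H. and Satoh, K. (2010). An unbiased $C_p$ criterion for multivariate ridge regression. *J. Multivariate Anal.*, **101**, 1226–1238.

[17] Yanagihara, H., Wakaki, H. and Fujikoshi, Y. (2015). A consistency property of the AIC for multivariate linear models when the dimension and the sample size are large. *Electron. J. Statist.*, **9**, 869–897.
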